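# A Cubic Law for Regret and Rendezvous in Infrastructure-Less Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ transmitter–receiver pairs that share $K$ adversarially varying channels, with no control channel and no knowledge of $N$. Multi-user bandit algorithms assume that every receiver is tuned to its transmitter. We determine what this rendezvous costs when acknowledgements are lost with probability $\epsilon$. Call a packet wasted if it collides, or if it is sent on a good channel while its receiver listens elsewhere. With $n=\min(N,K-N)$, the least expected waste compatible with regret $r$ over $T$ slots is of order $\epsilon n^4\log^2(K/n)\,T^2/r^3$. The lower bound allows unlimited packet headers and shared randomness. A distributed algorithm matches it, up to an absolute constant factor and an additive term polynomial in $K$ and $\log T$, for $r$ ranging from nearly $\sqrt T$ to linear. For fixed $K$ and $\epsilon>0$, the optimal regret under polylogarithmic waste is therefore $\tilde\Theta(T^{2/3})$.**

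***Index Terms*— Infrastructure-less network, adversarial multi-armed bandit, rendezvous, coordinated attack.**

## I. Introduction

In an infrastructure-less network, battery operated radios must learn which channels to use without a controller or sensing hardware. Kumar *et al.* [1] ask three things of such a network: low regret, few retransmissions, and a hopping rule that keeps each transmitter in rendezvous with its receiver. They treat the first two for stationary channels and name adversarial channels as the next goal. Rendezvous motivates their design but is absent from their model. It is a real constraint, because the receiver is also a narrowband radio. To follow a learning transmitter it must know what that transmitter has learned, yet it never knows whether its latest acknowledgement (ACK) arrived.

For stationary channels, [2] handles unknown $N$, [3] uses deliberate collisions as messages, and [4] attains $\tilde O(\sqrt T)$ regret with no collisions, with high probability. For adversarial channels, regret $\tilde O(T^{2/3})$ is obtained in [5], and $\tilde O(\sqrt T)$ in [6] for two users and in [7] for any number. All of these assume that the receiver is always on the right channel. Works that model the receiver keep it in step through error-free ACKs [8] or aim at a fast meeting [9]. Replicable online learning [10] concerns agreement between learners with independent data and no link. The closest earlier result is on coordinated attack: for a single decision, $L$ rounds of unreliable communication leave a disagreement probability of order $1/L$ [11].

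Here we find the trade-off between regret and wasted packets, including its dependence on $N$, $K$ and the ACK loss rate (Theorem 4). To our knowledge, no such trade-off was known even for one user. It shows that rendezvous, rather than collisions, is what limits learning with few retransmissions.

## II. Network Model

There are $K$ channels, $T\ge2$ slots and $N$ users, with $1\le N<K$. An arbitrary table of states $x_t(k)\in\{0,1\}$ is fixed in advance, and channel $k$ is *good* in slot $t$ if $x_t(k)=1$. Random channels are covered by conditioning on the table.

In slot $t$, the transmitter of user $m$ sends a packet on a channel $I_t^m$, and its receiver listens on a channel $J_t^m$. The packet *collides* if another transmitter uses the same channel. A packet that is alone on a good channel is *delivered* if $I_t^m=J_t^m$, and *missed* otherwise. Each delivery is answered by an ACK, which is lost independently with probability $\epsilon\in[0,1/2]$. We think of one loss coin as tossed in advance for each user and slot.

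A transmitter observes only its own collisions, as in [1], and the ACKs that reach it. A receiver observes only the delivered packets of its own transmitter. Headers and ACKs may carry arbitrary information. The radios know $K$, $T$, $\epsilon$ and the slot number. They have no identifiers and do not know $N$.

The regret and the waste are

$$R=\max_{|U|=N}\sum_{t=1}^T\sum_{k\in U}x_t(k)-\mathbb E[\#\text{ delivered packets}],$$

$$W=\mathbb E[\#\text{ collided or missed packets}].$$

A packet that is alone on a bad channel is not counted as waste. Let $W^*(r)$ be the infimum of the worst-case waste over algorithms whose worst-case regret is at most $r$. We write

$$n=\min(N,K-N),\qquad \ell=\lfloor\log_2(K/n)\rfloor\ge1,\qquad \mu=\frac1{K\ln(KT)}.$$

A quantity is *poly* if it is at most $\mu^{-c}$ for an absolute constant $c$. The symbols $\mathbb E_t$ and $\Pr_t$ condition on everything before slot $t$.

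## III. Proposed Algorithm

The algorithm begins with an Initialization (IN) phase, after which Corrected Hopping (CH) and Handover (HO) phases alternate. All users hop according to a common *plan*. Between changes of plan only one user, the *leader*, reacts to observations; a single fast user also appears in [6], [7].

Two features give the optimal trade-off. The leader reacts with a delay, so a lost ACK matters only if a long silence follows it. The leader also overcompensates for the staleness of the plan. The resulting surplus pays for making later plans less sensitive, so that only poly many plans are needed.

The only parameter is an integer $L\in[Q,T]$, where $Q=\lceil\mu^{-c_0}\rceil$ and $c_0$ is a sufficiently large absolute constant. Slots are grouped into *blocks* of length $L$. Put $\lambda_0=\sqrt{LT/\ell}$. For large $c_0$ we have $L\ge K$ and $\lambda_0\ge384K^6/\mu$.

Until the proof of Theorems 1 and 2, all radios share an i.i.d. sequence $\omega=(\omega_t)$, with $\omega_t$ used only in slot $t$. Every header contains the transmitter's state. A receiver *searches* by listening on a fresh uniformly random channel in each slot. It searches from the start, and after every header marked STOP, until it receives an unmarked header. A transmitter *signals* another by using the latter's channel for one slot. Bits are sent as patterns of signals [3].

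### A. IN Phase

This phase is adapted from [1], [2], and all its headers are marked. For $\lceil K\ln(K^2T)\rceil$ slots, each transmitter hops uniformly until it has a collision-free slot, and then holds that channel. Next, one slot is devoted to each ordered pair $(i,j)$ of distinct channels. In it, the holder of $i$, if any, transmits on $j$.

*Lemma 1:* The IN phase lasts poly slots. With probability at least $1-1/(KT)$, all transmitters learn $N$ and obtain distinct ranks $1,\dots,N$.

*Proof:* Whatever the others choose, some channel is free. A hopping transmitter thus settles with probability at least $1/K$ per slot, and a union bound gives the stated probability. The holder of $i$ collides in slot $(i,j)$ exactly when $j$ is held. It therefore learns the set of held channels, and takes the position of $i$ in that set as its rank. ∎

Rank 1 is the leader and the others are *followers*. Lemmas 3–5 assume that the IN phase succeeded.

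### B. CH Phase

A plan is a pair $(\lambda,Y)$ with $\lambda\ge\lambda_0$ and $Y\in[0,\infty)^K$. The first plan is $(\lambda_0,0)$. As in [12], we regularize by an entropy plus a small logarithmic barrier. Let $\psi(p)=\sum_kf(p_k)$, where

$$f(z)=z\ln z+(1-z)\ln(1-z)-\mu\ln\big(z(1-z)\big).$$

Let $p$ attain

$$\Phi(Y)=\max\Big\{\langle p,Y\rangle-\lambda\psi(p):\ p\in(0,1)^K,\ \textstyle\sum_kp_k=N\Big\}.$$

Set $d_k=\min(p_k,1-p_k)$, $d^*=\max_kd_k$ and $v_k=d_k^2/(d_k+\mu)$. Let $\pi$ be the probability vector proportional to $p$ on $H=\{j:d_j\ge d^*/(2K)\}$ and zero elsewhere. For $i\neq j$ put $c_{ij}=v_i\pi_j+v_j\pi_i$, and define a bilinear form and a seminorm by

$$\mathcal E(X,X')=\sum_{i<j}c_{ij}(X_i-X_j)(X'_i-X'_j),\qquad \|X\|^2=\mathcal E(X,X).$$

If $N=1$, let $\sigma=p$. Otherwise let $\sigma=(\pi+d/n)/4+\beta p/N$, with $\beta$ chosen so that $\sum_k\sigma_k=1$.

*Lemma 2:* Every plan satisfies the following.

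(a) $p/(2N)\le\sigma\le p$, $\ \pi\le4\sigma$ and $d\le4n\sigma$. If $N\ge2$, then $\sigma\le23p/24$.

(b) $c_{ij}\le32n\sigma_i\sigma_j$ and $c_{ij}\le4K^2\min(d_i,d_j)^2/\mu$.

(c) If $\|X\|\le\lambda\sqrt\mu/4$, then $\Phi(Y+X)\le\Phi(Y)+\langle p,X\rangle+2\|X\|^2/\lambda$.

(d) $1/\min_kp_k\le2+(K+\sum_kY_k/\lambda)/\mu$.

*Proof:* (a) The distances of the $p_k$, $k\notin H$, from the integers sum to at most $d^*/2$. Hence $\sum_{j\in H}p_j$ is within $d^*/2\le1/4$ of an integer. This sum is at least $d^*$, so the integer is positive and the sum is at least $3/4$. Thus $\pi\le4p/3$, which settles $N=1$. For $N\ge2$, the bound $\sum_kd_k\le n$ gives $\beta\in[1/2,3/4]$, and $1/3+1/4+3/8=23/24$.

(b) The first bound follows from $v_i\le d_i$ and (a). If $\pi_j>0$, then $d_i\le2K\min(d_i,d_j)$. The second bound now follows from $v_i\le d_i^2/\mu$ and $\pi_i+\pi_j\le1$.

(c) Put $y_k=X_k-\langle\pi,X\rangle$. Jensen's inequality gives $\sum_kv_ky_k^2\le\|X\|^2$. In particular, $v_k|y_k|\le\sqrt{v_k}\,\|X\|\le\lambda d_k/4$. By optimality of $p$, the quantity $Y_k-\lambda f'(p_k)$ does not depend on $k$. Therefore

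$$\Phi(Y+X)-\Phi(Y)-\langle p,X\rangle\le\sum_k\sup_{0<z<1}\big[(z-p_k)y_k-\lambda D(z,p_k)\big],$$

where $D(z,z')=f(z)-f(z')-f'(z')(z-z')$. On the interval $|z-p_k|\le d_k$ we have $f''\ge1/(4v_k)$. Each bracket is concave and $|y_k|\le\lambda d_k/(4v_k)$, so its maximum lies in that interval. There it is at most $(z-p_k)y_k-\lambda(z-p_k)^2/(8v_k)\le2v_ky_k^2/\lambda$. Sum over $k$.

(d) Some $j$ has $p_j\ge1/K$, and so $f'(p_j)\ge-\ln K-\mu K\ge-K$. Hence $f'(p_k)\ge-K-Y_j/\lambda$ for all $k$. If $p_k\le1/2$, then also $f'(p_k)\le2\mu-\mu/p_k$, and the claim follows. ∎

*Schedule.* The plan and $\omega_t$ assign distinct channels to the users. Each slot is of one of two equally likely types.

- In a *plain* slot, the leader's channel has law $\sigma$ and each follower's has law $(p-\sigma)/(N-1)$. This is possible by the Birkhoff–von Neumann theorem: a nonnegative matrix with row sums 1 and column sums at most 1 is a mixture of injective assignments.
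- In an *option* slot, a uniform ordered pair $(i,j)$ of distinct channels and a uniform $\xi\in[0,1)$ are drawn. Intervals of lengths $p_k$ are laid along $[0,N)$, with $i$ first and $j$ last. User $m$ gets the channel whose interval contains $\xi+m-1$.

In both cases channel $k$ is scheduled with probability $p_k$. Let $O_{ij}$ be the event that the slot is an option slot with pair $(i,j)$ and $\xi<\min(p_i,1-p_j)$. On $O_{ij}$ the leader is scheduled on $i$, and $j$ is free. Its probability satisfies $o_{ij}\ge\min(d_i,d_j)/(2K^2)$.

*Estimates.* The CH phase starts just after the leader's first delivery under the plan. The ACK of that delivery is flagged and ignored. If the leader's packet on channel $a$ is acknowledged in a plain slot $t$ of the phase, let $\hat x_t=(2/\sigma_a)e_a$, where $e_a$ is a unit vector. Otherwise let $\hat x_t=0$. Let $\hat X_t$ be the sum of these increments over the phase up to slot $t$. Let $Z_t$ be the part of this sum that omits the block of $t$ and the block before it.

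*Correction.* Followers obey the schedule. On $O_{ij}$, the leader's transmitter moves from $i$ to $j$ if a common uniform variable is below $z_{ij}(Z_t)/o_{ij}$, where

$$z_{ij}(Z)=\frac6\lambda\,c_{ij}\,(Z_j-Z_i)_+ .$$

No move occurs before an ACK has been counted, so the transmitter need not know when the phase started. The leader's receiver applies the same rule to its own version $Z'_t$ of $Z_t$. It computes $Z'_t$ from the latest header, assuming that its latest ACK arrived. No collision occurs in this phase.

*Next plan.* Put $\kappa=\sqrt\mu/(48K^3)$. The phase ends as soon as $\|\hat X_t\|\ge\kappa\lambda$. With $\hat X$ the final sum, the next plan is $(\lambda,Y+\hat X)$. However, after $M=\lceil10n\ell/\kappa^2\rceil$ phases with the same $\lambda$, which form an *epoch*, the next plan is $(2\lambda,0)$.

By Lemma 2(a),(b), every increment has seminorm at most $8K^3/\sqrt\mu\le\kappa\lambda_0$. Thus $\hat X_t$, $Z_t$ and $Z'_t$ have seminorm at most $2\kappa\lambda$. For such vectors $z_{ij}\le12\kappa\sqrt{c_{ij}}\le o_{ij}$, so the correction is well defined. Moreover, a phase with $\lambda>\lambda_0T$ cannot reach its threshold. The number of plans is therefore at most $P=M(\log_2T+2)$, which is poly.

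*Lemma 3:* For every set $U$ of $N$ channels,

$$\mathbb E\sum_{t\in\mathrm{CH}}\Big[\sum_{k\in U}x_t(k)-\sum_mx_t(I_t^m)\Big]\le1930\,n\sqrt{\ell LT}+N,$$

where the outer sum runs over the slots of all CH phases.

*Proof:* Replace the indicator $\mathbf 1_U$ by $u=(1-1/T)\mathbf 1_U+\frac N{KT}\mathbf 1$. This costs at most $N$. Let $\Gamma$ be the resulting left side. All $u_k$ and $1-u_k$ are at least $1/(KT)$, so $\psi(u)\le2$. Concavity of entropy gives $\min\psi\ge-n\ln(eK/n)\ge-3n\ell$ on the feasible set. Hence

$$\psi(u)-\min\psi\le5n\ell. \tag{1}$$

The leader's two ends agree in every plain CH slot. Consequently, in every CH slot,

$$\mathbb E_t\hat x_t=(1-\epsilon)x_t,\qquad \mathbb E_t\sum_mx_t(I_t^m)=\langle p,x_t\rangle+\frac6\lambda\mathcal E(Z_t,x_t). \tag{2}$$

The last term is the gain $\sum_{i\ne j}z_{ij}(Z_t)(x_t(j)-x_t(i))$ from the moves.

Lemma 2(b) gives $\sum_{j\ne a}c_{aj}\le32n\sigma_a$. Hence $|\mathcal E(\hat x_s,x_t)|\le64n$ and $\mathbb E_t\|\hat x_t\|^2\le64nK\le64nL$. Since $\hat X_{t-1}-Z_t$ consists of at most $2L$ increments,

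$$\mathcal E(Z_t,x_t)\ge\mathcal E(\hat X_{t-1},x_t)-128nL.$$

Also,

$$2\mathcal E(\hat X_{t-1},\hat x_t)=\|\hat X_t\|^2-\|\hat X_{t-1}\|^2-\|\hat x_t\|^2 .$$

The past determines the plan and whether $t$ is a CH slot. We may therefore use (2) and telescope within each phase, including one cut off by the horizon:

$$(1-\epsilon)\Gamma\le\mathbb E\sum_{\text{phases}}\Big[\langle u-p,\hat X\rangle-\frac3\lambda\|\hat X\|^2\Big]+\frac{960\,nLT}{\lambda_0}. \tag{3}$$

Within an epoch, telescope Lemma 2(c), which applies because $2\kappa\le\sqrt\mu/4$. Using (1), $\Phi(0)=-\lambda\min\psi$ and $\Phi(Y)\ge\langle u,Y\rangle-\lambda\psi(u)$, we obtain

$$\sum\langle u-p,\hat X\rangle\le5n\ell\lambda+\frac2\lambda\sum\|\hat X\|^2 .$$

So an epoch contributes at most $5n\ell\lambda-\sum\|\hat X\|^2/\lambda$ to the sum in (3). For a completed epoch this is at most $5n\ell\lambda-M\kappa^2\lambda\le-5n\ell\lambda$. For the last epoch it is at most $5n\ell\lambda$. As $\lambda$ doubles between epochs, the total is at most $5n\ell\lambda_0$ on every sample path. Substitute $\lambda_0$ and use $1-\epsilon\ge1/2$. ∎

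*Lemma 4:* The expected number of the leader's missed packets in CH phases is at most $768\,\epsilon n(\lceil T/L\rceil+P)/\lambda_0$.

*Proof:* Call a CH slot $t$ *exposed* if $Z'_t\ne Z_t$. This is determined by the past, and misses occur only in exposed slots. If $t$ is exposed, the leader's latest delivery was in a plain slot of this phase, at least two blocks earlier, and its ACK was lost. If $a$ was its channel, then $Z'_t=Z_t+(2/\sigma_a)e_a$.

The two ends can then differ only on $O_{ak}\cup O_{ka}$ for some $k\neq a$, with the transmitter on $k$ and the receiver on $a$. For given $k$, this has conditional probability

$$\frac6\lambda\,c_{ak}\,\frac2{\sigma_a}\le\frac{768n}{\lambda_0}\cdot\frac{\sigma_k}2 .$$

The factor $\sigma_k/2$ is the probability of a plain slot with both ends on $k$. Summing over the good channels $k$, a miss is at most $768n/\lambda_0$ times as likely as a delivery. It remains to count deliveries in exposed slots.

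Call a nonempty intersection of a block and a CH phase a *cell*. There are at most $\lceil T/L\rceil+P$ cells. Consider the slots from the start of a cell to the end of its block that, under the current plan, would be plain with the leader on a good channel. Let $s^*$ be the last of them, if any. It depends only on $\omega$ and the history before the cell. Hence its ACK coin shows a loss with conditional probability $\epsilon$.

For a delivery in an exposed slot, the preceding delivery is the slot $s^*$ of its own cell, and its ACK was lost. Distinct deliveries have distinct predecessors. The expected number of such deliveries is thus at most $\epsilon(\lceil T/L\rceil+P)$. ∎

### C. HO Phase

This phase, given in Subroutine 1, installs the next plan. Outside CH phases, transmitters follow the uncorrected schedule of the current plan except when signalling. A follower can tell from its rank when lines 1 and 5 end. When the plan changes, every receiver has seen STOP and is searching.

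**Subroutine 1** HO Phase

```
1: The leader signals followers 2,...,N in consecutive slots.
2: Until the plan changes, all headers are marked STOP.
3: Once a marked packet of follower m is acknowledged, m signals
   the leader, once, in the next slot t = m (mod N).
4: The leader waits for N-1 signals and for the ACK of a marked
   packet of its own.
5: To each follower in turn, the leader sends a start signal and
   the K ACK counts of the last CH phase, using
   ceil(log2(T+1)) bits per count.
6: All transmitters compute the next plan and switch to it.
```

*Lemma 5:* After the IN phase, the number of collisions is poly, and so is the expected number of misses not covered by Lemma 4. The expected throughput of any fixed set of $N$ channels outside the CH phases is at most $\mathrm{poly}\cdot(1+T/\lambda_0)$.

*Proof:* As in [7], we charge waiting to the available throughput rather than to time. The *signalling slots* are those of lines 1 and 5 and, for each follower, the at most $N$ slots after its ACK up to its signal. They are determined by the past, are poly in number, and contain all collisions. They contribute poly to each quantity, as does the IN phase, so we disregard them.

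For each plan, each user has two *waiting periods*. One runs from the start of the plan to its first delivery. The other runs from line 2 to the first ACK of a marked packet. Every remaining slot outside the CH phases lies in a waiting period. So does every miss of a follower in a CH phase.

In a plain slot, a waiting user is scheduled on $k$ with probability at least $p_k/(24N)$, by Lemma 2(a). Its receiver is either on the scheduled channel or searching. Hence slot $t$ ends the period with conditional probability at least

$$\frac12\cdot\frac{\langle p,x_t\rangle}{24N}\cdot\frac1K\cdot\frac12\ge\frac{\langle p,x_t\rangle}{96K^2}.$$

Given the history at the start of the plan, the expected sum of $\langle p,x_t\rangle$ over the period is therefore at most $96K^2$.

The misses in question have conditional mean at most $\langle p,x_t\rangle$ in slot $t$. There are at most $2NP$ periods, which proves the claim about misses. The throughput of any set in slot $t$ is at most $\langle p,x_t\rangle/\min_kp_k$. Every plan has $\sum_kY_k\le\sum_{t,k}\hat x_t(k)$, and the latter has mean at most $KT$. Lemma 2(d) now gives the last claim. ∎

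*Theorem 1:* There is an absolute constant $C\ge1$ such that, for every integer $L\in[Q,T]$, every $N<K$ and every state table, the algorithm has

$$R\le C\,n\sqrt{\ell LT}.$$

It can be run with private randomness only.

*Theorem 2:* The same algorithm has at most $Q$ expected collisions, and

$$W\le1536\,\epsilon n\sqrt{\ell T}\,L^{-3/2}+Q .$$

*Proof of Theorems 1 and 2:* Failure of the IN phase adds at most 1 to each quantity. Lemmas 1, 4 and 5 give poly collisions and $W\le1536\epsilon nT/(\lambda_0L)+\mathrm{poly}$. The poly bounds do not depend on $L$, so Theorem 2 follows for large $c_0$.

In a CH phase, every packet on a good channel is delivered or missed. Lemmas 3 and 5 thus give

$$R\le1930\,n\sqrt{\ell LT}+Q\big(1+\sqrt{\ell T/L}\big)+W .$$

Since $Q\le L\le T$, each term is $O(n\sqrt{\ell LT})$.

We remove $\omega$ by Newman's argument [13], as in [6], [7]. Fix $N$ and the table. Given $\omega$, the expected numbers of undelivered, collided and wasted packets after a successful IN phase lie in $[0,KT]$. Draw a list of $(KT)^3$ independent sequences $\omega$. By Hoeffding's inequality, each of the three list averages exceeds its mean by more than 1 with probability at most $e^{-2KT}$. Since $3K2^{KT}e^{-2KT}<1$, some list works for all $N$ and all tables.

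Build that list into the algorithm. At the end of the IN phase the leader picks an entry at random and signals its index to the followers. Receivers read the index from the headers. The extra cost is poly. ∎

## IV. Lower Bound and Analysis

The lower bound combines the indistinguishability chain of coordinated attack [11] with block-constant random states, as used for switching budgets in [14].

*Theorem 3:* Let $\epsilon>0$. Consider any algorithm, even one with identifiers, knowledge of $N$ and shared randomness. For every integer $L$ with $2\le L\le T/\ell$, its worst-case regret and waste satisfy

$$R+\frac{L^2}{2\epsilon}\,W\ge\frac{n\sqrt{\ell LT}}{68}.$$

*Proof:* Use $B=\lfloor T/L\rfloor\ge\ell$ independent blocks, with all channels bad after the last one. For each block, draw independently a uniform $\chi\in\{0,1\}^K$ and a uniform pair $1\le s<t\le L$. The states equal $\chi$ in slots $1,\dots,s$ of the block. All channels are good in slot $t$, and all are bad in the other slots.

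*Step 1: Adaptation causes disagreement.* Fix a block and a user. Condition on the earlier blocks and on all internal randomness of the radios. For $0\le i\le L$, let *run $i$* be the following hypothetical continuation. The user is alone in the network, the states equal $\chi$ in slots $1,\dots,i$, and all channels are bad afterwards. All runs use the same ACK coins. Let $I_\tau^{(i)}$ and $J_\tau^{(i)}$ be the channels of the two ends in slot $\tau$ of run $i$. We claim that for $1\le i<\tau$,

$$\Pr\big(I_\tau^{(i)}\ne I_\tau^{(i-1)}\big)\le\frac1\epsilon\Pr\big(I_\tau^{(i)}\ne J_\tau^{(i)}\big). \tag{4}$$

Fix $\chi$ and all coins except that of slot $i$. If this coin shows a loss, the transmitter sees the same in runs $i$ and $i-1$, and so $I_\tau^{(i)}=I_\tau^{(i-1)}$. Neither $I_\tau^{(i-1)}$ nor $J_\tau^{(i)}$ depends on this coin, because nothing is delivered after slot $i-1$ in the first case or after slot $i$ in the second.

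If $I_\tau^{(i)}$ does not depend on the coin either, the event on the left of (4) cannot occur. Otherwise it differs from $J_\tau^{(i)}$ for at least one value of the coin, which has probability at least $\epsilon$. This proves (4).

*Step 2: Disagreement causes waste.* Let $\varphi$ be the probability that the user wastes a packet in the actual block. Up to and including slot $t$, it chooses the channels of run $s$ unless it has already collided. If $I_t^{(s)}\ne J_t^{(s)}$, it therefore collides in the block or misses in slot $t$. Hence

$$\sum_{1\le i<\tau\le L}\Pr\big(I_\tau^{(i)}\ne J_\tau^{(i)}\big)\le\binom L2\varphi. \tag{5}$$

If the user does not collide, it delivers at most $1+\sum_{\tau\le s}\chi(I_\tau^{(\tau-1)})$ packets. Run 0 is independent of $\chi$, so

$$\mathbb E\,\chi\big(I_\tau^{(\tau-1)}\big)\le\frac12+\sum_{i=1}^{\tau-1}\Pr\big(I_\tau^{(i)}\ne I_\tau^{(i-1)}\big).$$

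The runs are independent of $(s,t)$, and a collision has probability at most $\varphi$. By (4) and (5), the user's expected number of deliveries in the block is at most

$$1+\frac{\mathbb Es}2+\Big(\frac1\epsilon\binom L2+L\Big)\varphi\le1+\frac{\mathbb Es}2+\frac{L^2}{2\epsilon}\varphi .$$

Now sum over users and blocks $b$. Put $S_k=\sum_b(2\chi_b(k)-1)$. Jensen's inequality and $\mathbb Es=(L+1)/3$ give

$$R+\frac{L^2}{2\epsilon}W\ge\mathbb E\max_{|U|=N}\sum_bs_b\sum_{k\in U}\Big(\chi_b(k)-\frac12\Big)\ge\frac L6\,\mathbb E\max_{|U|=N}\sum_{k\in U}S_k. \tag{6}$$

*Step 3: The best set in hindsight.* The $S_k$ are independent simple random walks of length $B$. In each, take $\ell$ disjoint segments of length $g=\lfloor B/\ell\rfloor\ge B/(2\ell)$. Record the signs of the segment sums, breaking ties by fair coins. By Khintchine's inequality, each segment sum has mean absolute value at least $\sqrt{g/2}$.

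In a group of $2^\ell$ walks, some walk has $\ell$ positive signs with probability at least $1-1/e$. Select the first such walk, or the first walk if there is none. This shows that the expected maximum of the group is at least $(1-2/e)\ell\sqrt{g/2}\ge\sqrt{B\ell}/8$.

Form $n$ disjoint groups. If $N=n$, let $U$ contain the best walk of each group. Otherwise let $U$ omit exactly the worst walk of each, and use symmetry. In both cases the last expectation in (6) is at least $n\sqrt{B\ell}/8$. Finally, $B\ge T/(2L)$ and $48\sqrt2<68$. ∎

*Theorem 4 (cubic law):* There are absolute constants $c_1,c_2>0$ such that, whenever $Cn\sqrt{\ell QT}\le r\le nT/137$,

$$c_1\,\frac{\epsilon\,n^4\ell^2\,T^2}{r^3}\ \le\ W^*(r)\ \le\ c_2\,\frac{\epsilon\,n^4\ell^2\,T^2}{r^3}+Q .$$

The lower bound holds on the larger range $n\sqrt{\ell T}\le r\le nT/137$.

*Proof:* For the upper bound, use Theorems 1 and 2 with $L=\lfloor r^2/(C^2n^2\ell T)\rfloor$, which lies in $[Q,T]$. For the lower bound we may assume $\epsilon>0$. Take $L=\lceil(136r)^2/(n^2\ell T)\rceil$, so that $2\le L\le(137r)^2/(n^2\ell T)\le T/\ell$. The right side in Theorem 3 is then at least $2r$, and hence $W\ge2\epsilon r/L^2$. ∎

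For a single user whose two ends share randomness, a much simpler rule removes $Q$ altogether. It is a version of Exp3 [15] with a deliberate feedback delay (cf. [16]).

Let $\eta=\sqrt{\ln K/(LT)}$ and $\gamma=\eta K$. In block $b$ the transmitter uses the law $q_b=(1-\gamma)w_{b-2}+\gamma/K$, where $w_{-1}$ and $w_0$ are uniform. If it gets $\nu_b(k)$ ACKs on channel $k$ in that block, it sets

$$g_b(k)=\min\{1,\ \eta\nu_b(k)/q_b(k)\},\qquad w_b(k)\propto w_{b-1}(k)e^{g_b(k)}.$$

In each slot, with probability $\gamma$, both ends take a common uniform channel. Otherwise each end minimizes $\xi_t(k)/w_{b-2}(k)$, using its own weights and common i.i.d. exponential variables $\xi_t(k)$. The header is one bit, the parity of the number of ACKs received. From it the receiver learns the fate of every ACK but the latest, which it assumes arrived.

*Theorem 5:* For $N=1$ and $K\le L\le T/(4\ln K)$, this rule has

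$$R\le81\sqrt{LT\ln K},\qquad W\le60\,\epsilon\sqrt{T\ln K}\,L^{-3/2}.$$

Hence, with shared randomness, $W^*(r)=\Theta(\epsilon T^2\ln^2K/r^3)$ for $81\sqrt{KT\ln K}\le r\le T/137$.

*Proof:* Note that $\gamma\le1/2$ and $\eta/q_b(k)\le1$. The ends use different weights in block $b$ only if the latest delivery lies in a block $i\le b-2$ and its ACK was lost. Call such slots exposed.

If that delivery was on channel $a$, the receiver's unnormalized weight of $a$ is too large by a factor at most $e^{\eta/q_i(a)}$. Since $w_i(a)\le e^2w_{i-2}(a)\le2e^2q_i(a)$, its total weight is too large by a factor at most $1+30\eta$. If the transmitter selects $a$, so does the receiver. If the receiver selects $k\ne a$, so does the transmitter. Thus for all $k$,

$$\Pr\nolimits_t(I_t=k\ne J_t)\le30\eta\,\Pr\nolimits_t(I_t=J_t=k). \tag{7}$$

Each delivery in an exposed slot is preceded by a delivery that is the last of its block and whose ACK was lost. The delivery slots of a block do not depend on that block's ACK coins. So $W\le30\eta\epsilon\lceil T/L\rceil$, which gives the bound on $W$.

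For the regret, let $X_b$ be the sum of the states in block $b$, and let $\alpha=(1-\epsilon)\eta$. For $0\le\theta\le1$ and an integer $\nu\ge0$,

$$\min(1,\theta\nu)\ge\theta\nu-\theta^2\nu(\nu-1),$$

because $\theta\nu>1$ implies $\theta\nu-1\le\theta(\nu-1)\le\theta^2\nu(\nu-1)$. Given the earlier blocks, $\mathbb E[\nu_b(\nu_b-1)]\le q_b^2L^2$ coordinatewise. With (7), under the same conditioning,

$$\alpha(1-30\eta)X_b-\eta^2L^2\le\mathbb Eg_b\le\alpha X_b,\qquad \mathbb Eg_b^2\le\eta^2L^2+\eta^2L/q_b .$$

Let $F_b=\ln\sum_k\exp\big(\sum_{i\le b}g_i(k)\big)$, so that $F_0=\ln K$ and $F_b-F_{b-1}\le\langle w_{b-1},g_b+g_b^2\rangle$. We have $w_{b-1}\le w_{b-2}(1+2g_{b-1})\le3w_{b-2}\le6q_b$. Since $K\le L$, it follows that

$$\mathbb E[F_b-F_{b-1}]\le\alpha\,\mathbb E\langle w_{b-2},X_b\rangle+11\eta^2L^2 .$$

The final $F_b$ is at least $\sum_bg_b(k)$, and there are at most $2T/L$ blocks. Hence for every $k$,

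$$\sum_bX_b(k)-\mathbb E\sum_b\langle w_{b-2},X_b\rangle\le\frac{2\ln K}\eta+48\eta LT+30\eta T .$$

Exploration and misses cost a further $(\gamma+30\eta)T$ at most. Since $2\le K\le L$, the bound on $R$ follows. For the last claim take $L=\lfloor r^2/(81^2T\ln K)\rfloor$ and use the lower bound of Theorem 4, whose proof allows shared randomness. ∎

To compare with earlier work, fix $N$, $K$ and $\epsilon>0$. By Theorem 4, an algorithm that wastes nothing has linear regret. Polylogarithmic waste, in the spirit of the collision bound sought in [1], gives optimal regret $\tilde\Theta(T^{2/3})$. The regret $\tilde O(\sqrt T)$ of [6], [7] remains attainable, but requires $\tilde\Omega(\sqrt T)$ wasted packets however the receivers are implemented.

This cost is due to rendezvous alone. With reliable ACKs, or with receivers that hear all channels, the choice $L=Q$ gives regret $\tilde O(\sqrt T)$ with polylogarithmic waste. The algorithms of [6], [7] instead exchange on the order of $\sqrt T$ messages through collisions. At this end of the trade-off, however, their regret depends much better on $K$, and [7] needs no collision feedback.

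## V. Conclusions and Future Directions

We have shown that regret and wasted packets in an adversarial infrastructure-less network obey a cubic law, and have found its leading term up to an absolute constant for every $N<K$. For one user with shared randomness, a one-bit header attains the law, and longer headers can improve only the constant.

For several users, $Q$ is a polynomial of high degree and the removal of shared randomness is non-constructive, so the algorithm proves achievability but is not yet practical. It remains open to extend the law for $N\ge2$ down to the centralized minimax regret, and to decide whether it survives without collision feedback.

## References

[1] R. Kumar, S. J. Darak, M. K. Hanawal, A. K. Sharma, and R. K. Tripathi, "Distributed algorithm for learning to coordinate in infrastructure-less network," *IEEE Commun. Lett.*, vol. 23, no. 2, Feb. 2019.

[2] J. Rosenski, O. Shamir, and L. Szlak, "Multi-player bandits—A musical chairs approach," in *Proc. ICML*, 2016.

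[3] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," in *Proc. NeurIPS*, 2019.

[4] S. Bubeck, T. Budzinski, and M. Sellke, "Cooperative and stochastic multi-player multi-armed bandit: Optimal regret with neither communication nor collisions," in *Proc. COLT*, 2021.

[5] P. Alatur, K. Y. Levy, and A. Krause, "Multi-player bandits: The adversarial case," *J. Mach. Learn. Res.*, vol. 21, 2020.

[6] S. Bubeck, Y. Li, Y. Peres, and M. Sellke, "Non-stochastic multi-player multi-armed bandits: Optimal rate with collision information, sublinear without," in *Proc. COLT*, 2020.

[7] C. Gan, "Square-root regret for adversarial multiplayer bandits without collision information or shared randomness," arXiv:2610.05688, 2026.

[8] Q. Zhao, L. Tong, A. Swami, and Y. Chen, "Decentralized cognitive MAC for opportunistic spectrum access in ad hoc networks: A POMDP framework," *IEEE J. Sel. Areas Commun.*, vol. 25, no. 3, 2007.

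[9] J.-H. Wang *et al.*, "A reinforcement learning approach for the multichannel rendezvous problem," arXiv:1907.01919, 2019.

[10] S. Ahmadi, S. Bhandari, and A. Blum, "Replicable online learning," arXiv:2411.13730, 2024.

[11] G. Varghese and N. A. Lynch, "A tradeoff between safety and liveness for randomized coordinated attack," *Inf. Comput.*, vol. 128, no. 1, 1996.

[12] S. Bubeck, M. B. Cohen, and Y. Li, "Sparsity, variance and curvature in multi-armed bandits," in *Proc. ALT*, 2018.

[13] I. Newman, "Private vs. common random bits in communication complexity," *Inf. Process. Lett.*, vol. 39, no. 2, 1991.

[14] J. Altschuler and K. Talwar, "Online learning over a finite action set with limited switching," in *Proc. COLT*, 2018.

[15] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, vol. 32, no. 1, 2002.

[16] N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora, "Delay and cooperation in nonstochastic bandits," in *Proc. COLT*, 2016.
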